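# The Price of Best-Arm Identification with Few Distinct Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget best-arm identification with $K$ unit-variance Gaussian arms, the minimax ratio between the static oracle's error exponent and an algorithm's exponent is $\log K+O(1)$. Fixed elimination schedules suffer this loss even when the suboptimality gaps take only two values. Does every algorithm have to?

We show that the answer is no. Let $P_{K,m}$ be the minimax ratio over instances with at most $m$ distinct gaps, whose sizes and multiplicities are unknown. Then

$$\sup_K P_{K,m}=\lim_{K\to\infty}P_{K,m}=m,\qquad P_{K,m}=m(1-K^{-1/m})+O(1),$$

with an absolute constant in the $O(1)$. We also determine the cost of not knowing $m$. Nondecreasing ratios $R_1,R_2,\dots$ can be guaranteed simultaneously, for every number of arms, if and only if $\sum_m 1/R_m\le1$.

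One design gives all the upper bounds. It discards an arm once that arm falls below a well-sampled mixture of other arms, including arms already discarded.

## 1 Introduction

A fixed-budget algorithm draws $T$ observations from $K$ arms and then names the arm it believes best. The static oracle (Glynn and Juneja, 2004) chooses its sampling proportions with knowledge of the means and attains an error exponent $\Gamma^\star_{\rm so}(\mu)$. For $K\ge3$, no algorithm matches this exponent everywhere (Degenne, 2023; Goldberger, 2026).

Dewasurendra (2026) measured the loss for unit-variance Gaussian arms. Write

$$c_j=(1+\sqrt{j-1})^2,\qquad U_K=1+\sum_{j=3}^K\frac{j}{(j-1)c_j}=\log K+O(1).$$

That paper places the minimax oracle ratio within $0.2$ of $U_K$. It also proves that $U_K$ is exactly the best ratio of a fixed elimination schedule.

The two lower bounds rest on very different instances. The bound for fixed schedules (Theorem 6 and Appendix D there) uses only the means $0,-d,-M$, hence two distinct gaps. The bound for all algorithms uses up to $K-1$ distinct gaps. This suggests asking how many distinct gaps are needed to force a given price.

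**Contributions.** All results concern unit-variance Gaussian arms, and $T\to\infty$ precedes any limit in $K$. Put

$$\Phi(K,m)=m(1-K^{-1/m}).$$

For the price $P_{K,m}$ on instances with at most $m$ distinct gaps, we prove

$$\Phi(K,m)-4\le P_{K,m}\le\min\{m,\ \Phi(K,m)+50,\ U_K\},\qquad \lim_{K\to\infty}P_{K,m}=m.$$

On two-gap instances the price is therefore at most $2$, while fixed schedules pay $U_K$. The full price $(1+o(1))\log K$ arises only when $m/\log K\to\infty$.

When $m$ is unknown, the guarantees attainable for all $K$ are exactly those satisfying a Kraft inequality. The ratio $m(m+1)$ is attainable for all $m$ at once. The ratio $Cm$ is not, for any constant $C$.

We also quantify the conflict with the unrestricted worst case. Fix $R>m$. Requiring ratio at most $R$ on $m$-gap instances raises the optimal leading constant of $\log K$ from one to exactly $R/(R-m)$.

The main difficulty is the exact upper bound $m$. Noise can keep poor arms alive long after their peers have left. We charge this delay to the same noise budget that an eventual error must also draw on.

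## 2 Problem and Restricted Price

There are $K\ge2$ arms with independent $\mathcal N(\mu_i,1)$ rewards and a unique best arm $b$. The gaps are $d_i=\mu_b-\mu_i$ for $i\ne b$. An algorithm $\mathsf A$ may be adaptive and randomized, and may depend on $T$. Its error probability is $p_{\mu,T}$, and its exponent is

$$\Gamma_{\mathsf A}(\mu)=\liminf_{T\to\infty}T^{-1}\log(1/p_{\mu,T}).$$

It is consistent if $p_{\mu,T}\to0$ on every unique-best instance. The benchmark is

$$\Gamma^\star_{\rm so}(\mu)=\max_{v\in\Delta_K}\min_{i\ne b}\frac{d_i^2}{2(1/v_b+1/v_i)}. \tag{1}$$

A *level* is a maximal set of suboptimal arms with a common gap. Let $\mathcal M_{K,m}$ be the set of instances with at most $m$ levels.

**Definition 1 (Restricted price).** *Set*

$$\rho_m(\mathsf A)=\sup_{\mu\in\mathcal M_{K,m}}\frac{\Gamma^\star_{\rm so}(\mu)}{\Gamma_{\mathsf A}(\mu)},\qquad P_{K,m}=\inf_{\mathsf A\text{ consistent}}\rho_m(\mathsf A).$$

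We write $\rho_\infty=\rho_{K-1}$ for the unrestricted ratio. Thus $P_{K,K-1}$ is the price of universality of Dewasurendra (2026).

## 3 Mixture Elimination

Let $\omega_1=2$, let $\omega_j=j/(j-1)$ for $j\ge2$, and put $W_j=\sum_{r\le j}\omega_r$. Since $W_2=c_2=4$ and $\omega_j\le c_j-c_{j-1}$ for $j\ge3$,

$$W_j\le c_j\qquad(j\ge2). \tag{2}$$

For a nonnegative vector, write $\|\pi\|=(\sum_i\pi_i^{2/3})^{3/2}$. The uniform distribution on $n$ arms has $\|\pi\|=\sqrt n$.

A *profile* is a nonincreasing function $f:[0,\infty)\to[0,\infty)$ that is positive near zero and satisfies $\int_0^{U_K}f\le1$. The design $\mathrm{ME}(f)$ runs a continuous clock $\zeta$ from zero. With $j(u)$ the number of survivors at clock value $u$, define

$$V(\zeta)=\int_0^\zeta W_{j(u)}\,du,\qquad z(\zeta)=\int_0^\zeta f(V(u))\,du.$$

We call $V$ the *nominal cost*. The profile converts nominal cost into real observations.

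**Sampling.** While $j$ arms survive, each survivor has *nominal count* $\tau_i=\omega_j\zeta$ and holds $1+\lfloor(T-K)\omega_jz(\zeta)\rfloor$ observations. A discarded arm keeps its last nominal count and its last empirical mean $\hat\mu_i$.

**Discarding.** Let $w$ be the survivor with least empirical mean, with a fixed rule for ties. A probability vector $\pi$ on $[K]\setminus\{w\}$ is *admissible* if

$$\frac1{\tau_w}+\sum_{i\ne w}\frac{\pi_i^2}{\tau_i}\le(1+\|\pi\|)^2. \tag{3}$$

Discard $w$ at the first clock value at which some admissible $\pi$ satisfies $\hat\mu_w\le\sum_i\pi_i\hat\mu_i$. Then top up the survivors for the new value of $j$ and repeat the test. Recommend the last survivor.

The first such clock value exists because the sample counts are right-continuous step functions and the simplex is compact. Each test is a convex program, since $\|\cdot\|$ is concave.

**Proposition 2 (Feasibility).** *The stage with $j$ survivors ends by clock value $1/c_j$, and $V\le U_K$ throughout. For $T>K$, the design uses at most $T$ observations. It is consistent.*

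*Proof.* For $\pi$ uniform on the other survivors, (3) reads $1/\zeta\le c_j$, and the comparison of means holds automatically. This proves the first claim. It also gives $V\le W_2/c_2+\sum_{j\ge3}\omega_j/c_j=U_K$.

Let $z_j$ be the value of $z$ when the $j$-arm stage ends. Then

$$W_2z_2+\sum_{j\ge3}\omega_jz_j=\int W_{j(u)}f(V(u))\,du\le\int_0^{U_K}f\le1,$$

so at most $K+(T-K)$ observations are used.

Finally, (3) forces $\tau_w\ge1/c_K$. No arm therefore leaves before clock value $1/(2c_K)$. By then every arm holds a fixed positive fraction of $T-K$ observations, and the strong law gives consistency. □

## 4 Weighted Oracle Comparison

The right side of (3) comes from the following inequality.

**Lemma 3 (Oracle-to-mixture inequality).** *Let $0<G\le2\Gamma^\star_{\rm so}(\mu)$. Every probability vector $\pi$ on the suboptimal arms satisfies*

$$\sum_i\pi_id_i\ge(1+\|\pi\|)\sqrt G. \tag{4}$$

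*If exactly $k-1\ge1$ arms have gap at most $g$, then*

$$\frac{c_k}{g^2}+\sum_{i:d_i>g}\frac1{d_i^2}\le\frac1G. \tag{5}$$

*Moreover, $\sum_{i\ne b}G/d_i^2\le1$.*

*Proof.* Let $v$ attain (1), so that $d_i^2\ge G(1/v_b+1/v_i)$. In particular $v_i\ge G/d_i^2$, which gives the last claim.

Let $u$ be the $v$-mass of $b$ together with the support of $\pi$. Hölder's inequality gives $\sum_i\pi_i/\sqrt{v_i}\ge\|\pi\|/\sqrt{u-v_b}$. By the triangle inequality in $\mathbb R^2$ and then Cauchy–Schwarz,

$$\frac{\sum_i\pi_id_i}{\sqrt G}\ge\left(\frac1{v_b}+\frac{\|\pi\|^2}{u-v_b}\right)^{1/2}\ge\frac{1+\|\pi\|}{\sqrt u}.$$

Since $u\le1$, this proves (4). Taking $\pi$ uniform on the $k-1$ closest arms gives $u\ge c_kG/g^2$. Adding the weights of the remaining arms proves (5). □

Uniform $\pi$ recovers the oracle-to-elimination inequality of Dewasurendra (2026, Theorem 3). Our analysis needs nonuniform weights, which mix the best arm with a pool of discarded arms.

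## 5 One Unit of Cost per Level

**Theorem 4 (Profile guarantee).** *Let $f$ be a profile, $\mu\in\mathcal M_{K,m}$, and $L=\min\{m,\Phi(K,m)+50,U_K\}$. For $T>K$, the design $\mathrm{ME}(f)$ satisfies*

$$p_{\mu,T}\le\exp\left\{-\left(\sqrt{(T-K)f(L)\Gamma^\star_{\rm so}(\mu)}-\sqrt{2K(1+\log T)}\right)_+^2\right\}. \tag{6}$$

*Consequently, $\Gamma_{\mathrm{ME}(f)}(\mu)\ge f(L)\,\Gamma^\star_{\rm so}(\mu)$.*

We give the proof here and defer two deterministic estimates to the appendices. Assume $f(L)>0$ and put $G=2\Gamma^\star_{\rm so}(\mu)$.

**Quiet runs.** Give each arm its own reward stream. Let $Z_i(u)$ be $\sqrt u$ times the error of the mean of its first $u$ rewards. For an arm $i$ and a set $B$ of arms, define

$$s_i^\pm=\frac{\max_{u\le T}(\pm Z_i(u))_+}{\sqrt{(T-K)f(L)}},\qquad(\sigma_B^\pm)^2=\sum_{i\in B}(s_i^\pm)^2,\qquad\sigma_B^2=(\sigma_B^+)^2+(\sigma_B^-)^2.$$

A run is *quiet* if $\sigma_{[K]}^2<G$.

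The variable $Y=\sqrt{(T-K)f(L)}\,\sigma_{[K]}$ is the maximum of $\sum_i\{a_iZ_i(u_i)-a_i'Z_i(u_i')\}$ over counts $u_i,u_i'\le T$ and nonnegative $(a,a')$ in the Euclidean unit ball. Each such sum is centered Gaussian. Its variance is at most one, because $\operatorname{Cov}(Z_i(u),Z_i(u'))\ge0$. Gaussian concentration for suprema (Boucheron et al., 2013, Theorem 5.8) gives $\mathbb P(Y\ge\mathbb EY+t)\le e^{-t^2/2}$. A union bound gives

$$\mathbb EY^2\le2K\int_0^\infty\min\{1,Te^{-t/2}\}\,dt=4K(1+\log T).$$

The right side of (6) therefore bounds the probability that the run is not quiet. It remains to rule out an error in a quiet run. Suppose that such a run discards $b$ at clock value $\zeta^*$.

**The error comes late.** While $V\le L$ we have $z\ge f(L)\zeta$. Hence every arm, discarded or not, satisfies

$$-s_i^-/\sqrt{\tau_i}\le\hat\mu_i-\mu_i\le s_i^+/\sqrt{\tau_i}. \tag{7}$$

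If $V(\zeta^*)\le L$, then by (3), (7) and Cauchy–Schwarz, the vector $\pi$ that discards $b$ obeys

$$\sum_i\pi_id_i\le\frac{s_b^-}{\sqrt{\tau_b}}+\sum_i\frac{\pi_is_i^+}{\sqrt{\tau_i}}<(1+\|\pi\|)\sqrt G.$$

This contradicts (4). So $L<V(\zeta^*)\le U_K$, and some $\zeta^\circ<\zeta^*$ has $V(\zeta^\circ)=L$.

Let $S$ be the set of survivors just before $b$ is discarded, and fix $b'\in S\setminus\{b\}$. Let $y_i$ be the clock value at which arm $i$ is discarded, truncated at $\zeta^\circ$. In particular, $y_i=\zeta^\circ$ on $S$.

For a level $A$ disjoint from $S$, let $j_A(u)$ count its survivors and let $y_{A,1}\ge y_{A,2}\ge\cdots$ be its sorted values. Its cost is

$$X_A=\sum_r\omega_{r+2}\,y_{A,r}=\int_0^{\zeta^\circ}\sum_{r\le j_A(u)}\omega_{r+2}\,du.$$

**Lemma 5 (Cost of a level).** *In this run, a level $A$ with gap $g$ that is disjoint from $S$ satisfies*

$$X_A\le1+\frac{\sigma_A^2}{G}+\frac{|A|\,(s_b^-)^2}{g^2}. \tag{8}$$

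Appendix B proves the lemma. The second term accounts for noise within the level, and the third for underestimation of the best arm.

**The noise terms cancel.** List the levels as $A_1,\dots,A_{m'}$, where $m'\le m$, with gaps $g_1<\dots<g_{m'}$. Let $\ell$ be the largest index for which $A_\ell$ meets $S$. Put $k=1+\sum_{r\le\ell}|A_r|\ge2$. Since $\omega$ is nonincreasing,

$$W_{j(u)}\le W_k+\sum_{r>\ell}\ \sum_{i\le j_{A_r}(u)}\omega_{i+2}.$$

Integrating and using (2) gives

$$L\le c_k\zeta^\circ+\sum_{r>\ell}X_{A_r}. \tag{9}$$

When $b$ is discarded, $z\ge f(L)\zeta^\circ$. At that moment (7) holds on $S$ with $\tau_i$ replaced by $\omega_{|S|}\zeta^\circ$, and $b$ has the least empirical mean in $S$.

If $\ell=1$, compare $b$ with the average of the other survivors. Cauchy–Schwarz gives $g_1^2\le\sigma_S^2/\zeta^\circ$. If $\ell\ge2$, compare $b$ with one survivor from $A_\ell$ to get $g_\ell^2\le2\sigma_S^2/\zeta^\circ$. In both cases,

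$$c_k\zeta^\circ\le\ell\theta,\qquad\theta:=c_k\sigma_S^2/g_\ell^2.$$

Now multiply (5), with $g=g_\ell$, by $\sigma_S^2$. We have $\sigma_S^2\ge(s_b^-)^2$, and quietness gives $\sigma_S^2+\sum_{r>\ell}\sigma_{A_r}^2<G$. Therefore

$$\theta+\sum_{r>\ell}\left(\frac{\sigma_{A_r}^2}{G}+\frac{|A_r|(s_b^-)^2}{g_r^2}\right)<1. \tag{10}$$

In particular $\ell\theta\le\ell-1+\theta$. Combining (8), (9) and (10) yields

$$L<(\ell-1)+(m'-\ell)+1\le m.$$

Appendix C shows that also $L<\Phi(K,m)+50$. Thus $L$ is strictly below each of the three numbers whose minimum it is. This contradiction proves Theorem 4. □

The guarantee does not depend on exact ties. Appendix D proves the following.

**Proposition 6 (Near ties).** *Let $0\le\varepsilon<1/5$. If the gaps of $\mu$ are covered by $m$ intervals of the form $[g,(1+\varepsilon)g]$, then*

$$\Gamma_{\mathrm{ME}(f)}(\mu)\ge f\!\left(\frac m{1-5\varepsilon}\right)\frac{\Gamma^\star_{\rm so}(\mu)}{(1+\varepsilon)^2}.$$

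## 6 A Grouped Lower Bound

We use the hierarchical baseline and promoted arms of Goldberger (2026). We replace single arms by groups and merge the upper groups in each alternative, which controls its number of levels.

**Theorem 7 (Grouped hard family).** *For every consistent algorithm and all integers $1=k_0\le k_1\le\dots\le k_m=K$,*

$$\sum_{\ell=1}^m\frac{k_\ell-k_{\ell-1}}{c_{k_\ell}}\cdot\frac1{\rho_{m-\ell+1}(\mathsf A)}\le1. \tag{11}$$

*Proof.* Group $\ell$ consists of the arms in $(k_{\ell-1},k_\ell]$. For large $M$, set $x_1=0$ and give group $\ell$ the mean $-M^\ell$. Along a subsequence of budgets, the expected sampling proportions under $x$ converge to a vector $v$ with $\sum_iv_i\le1$.

Let $\lambda$ have a unique best arm other than arm 1. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1), applied to the event that arm 1 is recommended, gives

$$\sum_i\mathbb E_x[N_i]\frac{(x_i-\lambda_i)^2}2\ge(1-p_{x,T})\log\frac1{p_{\lambda,T}}-\log2,$$

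where $N_i$ counts the pulls of arm $i$. As in Degenne (2023), consistency implies $\Gamma_{\mathsf A}(\lambda)\le\sum_iv_i(x_i-\lambda_i)^2/2$.

Fix an arm $i$ in group $\ell$ and put $D=M^{\ell+1/2}$. Let $\lambda_i=D$, set the other means among the first $k_\ell$ arms to zero, and leave the later groups unchanged. Then $\lambda\in\mathcal M_{K,m-\ell+1}$. As $M\to\infty$,

$$\Gamma_{\mathsf A}(\lambda)\le(v_i+o(1))\frac{D^2}2,\qquad\Gamma^\star_{\rm so}(\lambda)\ge(1-o(1))\frac{D^2}{2c_{k_\ell}},$$

uniformly in $v$. For the second bound, let $\nu=\sqrt{k_\ell-1}$. Give arm $i$ weight $1/(1+\nu)$ and each close competitor weight $1/(\nu(1+\nu))$. Then divert a fraction $M^{-1/2}$ of the weight to the later groups, whose squared gaps exceed $MD^2$.

Hence $1/(c_{k_\ell}\rho_{m-\ell+1})\le v_i+o(1)$. Sum over $i\ge2$ and let $M\to\infty$. □

## 7 The Restricted Price

**Theorem 8 (Price of $m$ gaps).** *For all $K\ge2$ and $m\ge1$,*

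$$\Phi(K,m)-4\le P_{K,m}\le\min\{m,\ \Phi(K,m)+50,\ U_K\}.$$

*For fixed $m$, $\sup_KP_{K,m}=\lim_{K\to\infty}P_{K,m}=m$.*

*Proof.* For the upper bound, apply Theorem 4 with $f=1/L$ on $[0,L]$ and $f=0$ afterwards.

For the lower bound, put $t_\ell=K^{\ell/m}$ and $k_\ell=\lfloor t_\ell\rfloor$. Since $\rho_r\le\rho_m$ for $r\le m$, (11) gives

$$P_{K,m}\ge\sum_{\ell=1}^m\frac{k_\ell-k_{\ell-1}}{c_{k_\ell}}. \tag{12}$$

For fixed $m$, each term tends to one as $K\to\infty$.

For the uniform estimate, let $\psi=1/t_\ell$ on $(t_{\ell-1},t_\ell]$. This function is nonincreasing, satisfies $\psi(u)\le1/u$, and has $\int_1^K\psi=\Phi(K,m)$. An arm $j$ in group $\ell$ has

$$1/c_{k_\ell}\ge1/(t_\ell+2\sqrt{t_\ell})\ge\psi(j)-2j^{-3/2}.$$

Also $\sum_{j=2}^K\psi(j)\ge\int_2^K\psi\ge\Phi(K,m)-\log2$. Since $\log2+2\sum_{j\ge2}j^{-3/2}<4$, the bound follows. □

Table 1 compares this price with fixed schedules. For $m\ge2$ their optimal ratio remains $U_K$, because the hard instances in Dewasurendra (2026, Appendix D) lie in $\mathcal M_{K,2}$.

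*Table 1: Optimal ratios on $\mathcal M_{K,m}$ as $K\to\infty$.*

| Number of gaps | Fixed schedules | All algorithms |
|---|---|---|
| fixed $m\ge2$ | $U_K$ | $m-o(1)$ |
| $m/\log K\to u\in(0,\infty)$ | $U_K$ | $(u(1-e^{-1/u})+o(1))\log K$ |
| $m/\log K\to\infty$ | $U_K$ | $(1+o(1))\log K$ |

**Theorem 9 (Kraft inequality).** *Let $0<R_1\le R_2\le\dots\le\infty$. The following are equivalent.*

1. *For every $K$, some consistent algorithm has $\rho_m\le R_m$ for all $m$.*
2. *$\sum_{m\ge1}1/R_m\le1$.*

*Proof.* Assume the first statement. Fix $m$, apply (11) with the groups of (12), and let $K\to\infty$. This gives $\sum_{r\le m}1/R_r\le1$.

Assume the second. If $R_1=\infty$, any consistent algorithm works. Otherwise take $f(0)=1/R_1$ and $f=1/R_m$ on $(m-1,m]$. This is a profile, and Theorem 4 gives $\rho_m\le1/f(m)=R_m$. □

**Theorem 10 (Worst-case trade-off).** *Fix $m\ge1$ and a finite $R>m$. Let $Q_K$ be the infimum of $\rho_\infty$ over consistent algorithms with $\rho_m\le R$. Then*

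$$\lim_{K\to\infty}\frac{Q_K}{\log K}=\frac R{R-m}.$$

*Proof.* Take $f=1/R$ on $[0,m]$ and $f=(1-m/R)/U_K$ afterwards. For large $K$ this is a profile. Theorem 4 gives $\rho_m\le R$ and $\rho_\infty\le U_KR/(R-m)$.

For the lower bound, use singleton groups up to arm $\lfloor K/(\log K)^m\rfloor$. Follow them by $m$ groups ending at $\lfloor K/(\log K)^{m-r}\rfloor$ for $r=1,\dots,m$. In (11), the coefficients of the singletons sum to $(1+o(1))\log K$. Each of the last $m$ coefficients tends to one and multiplies $1/\rho_r$ for some $r\le m$. Hence

$$\frac{(1+o(1))\log K}{\rho_\infty}+\frac{m-o(1)}R\le1.\qquad\square$$

In particular, a sequence of algorithms with leading constant one cannot have a bounded ratio even on equal-gap instances.

## 8 Related Work and Scope

**Worst-case ratios.** Audibert et al. (2010) and Carpentier and Locatelli (2016) established a logarithmic overhead for gap-based complexity. Degenne (2023), Goldberger (2026) and Dewasurendra (2026) treat the static oracle on unrestricted instances. The last is the closest work, and its schedule is the latest time at which our design can discard an arm. Khair and Komiyama (2026) optimize fixed schedules against the benchmark $\sum_id_i^{-2}$. Komiyama et al. (2022) express minimax rates for general benchmarks as limits of functional optimization problems. None of these papers evaluates the price as a function of the number of gaps.

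**Adaptive elimination.** Data-dependent elimination times appear in Continuous Rejects (Wang et al., 2023). Its aggressive variant compares the worst survivor with the average of the other survivors, using a threshold on a fixed reward scale. Our test is scale-free and also uses discarded arms.

**Clustered gaps.** In the fixed-confidence setting, Chen and Li (2015) obtain nearly instance-optimal bounds when the gaps occupy boundedly many dyadic scales. The spread of gaps across scales also governs the gap-entropy term (Chen et al., 2017; Aronow et al., 2026). Those results bound expected sample size and do not track constant factors.

**Scope.** We assume a common Gaussian variance. The value $m$ and the Kraft characterization are exact for guarantees that hold for all $K$. At a given $K$ we determine $P_{K,m}$ only up to an additive constant, which we have not optimized. For $m=K-1$, the interval of Dewasurendra (2026) is much narrower than ours.

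## 9 Conclusion

With many Gaussian arms, each distinct gap costs one unit of the static-oracle ratio. Adapting to an unknown number of gaps is governed by a Kraft inequality. The optimal fixed schedule can be improved by an unbounded factor on the two-gap instances that certify its optimality, but any bounded ratio there raises the leading constant of the unrestricted worst case.

## A Late Survivors

Appendices A–C concern the quiet erring run of Section 5. For $n\ge1$, let

$$h(n)=\frac{n+1}{n(1+\sqrt n)^2}.$$

Since $1/h(n)=n+2n^{3/2}/(n+1)$, the function $h$ is decreasing and $h(n)\le1/(n+1)$.

For nonempty $B\subseteq[K]\setminus\{b,b'\}$, define the *effective size*

$$n_B(\zeta)=\sum_{j\in B}\min\{y_j/\zeta,1\}.$$

It is continuous and nonincreasing in $\zeta>0$, and it lies in $[1,|B|]$ for $\zeta\le\max_By_j$. The *threshold* of $B$ is the least $\zeta\in(0,\max_By_j]$ with $\zeta=h(n_B(\zeta))$, if one exists. If none exists, continuity gives

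$$\zeta<h(n_B(\zeta))\quad\text{at }\zeta=\max_By_j. \tag{13}$$

**Lemma 11 (Late survival needs noise).** *Let $B$ have threshold $\alpha_0^2$ and gaps at most $g$. Put*

$$n=n_B(\alpha_0^2),\qquad\nu=\sqrt n,\qquad s=s_b^-/g,\qquad q=1-2\alpha_0.$$

*Then*

$$s\le\sqrt G/g\le1/(1+\nu)\le\alpha_0. \tag{14}$$

*If $i\in B$ has gap $g$ and $y_i=\alpha^2>\alpha_0^2$, then*

$$(\alpha-\alpha_0)(\alpha-s)\le\kappa\alpha t_i,\qquad t_i=\frac{s_i^++\sigma_B^-/\nu}{g}. \tag{15}$$

*This holds with $\kappa=\sqrt2$. It also holds with $\kappa=\sqrt{q^2+1/4}$ whenever that number is at most one.*

*Proof.* Inequality (14) follows from quietness, from (4) with $\pi$ uniform on $B$, and from $\alpha_0^2=h(n)$.

By continuity, it suffices to prove (15) when $\alpha^2$ is any clock value in $(\alpha_0^2,y_i)$ at which no arm is discarded. At that value $i$, $b$ and $b'$ all survive, and $\alpha\le1/2$ by Proposition 2. Put $\gamma=\alpha_0/\alpha$, so that $1-q\le\gamma<1$.

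We first show that every $p\in[0,1]$ with

$$\gamma\sqrt{1+p^2}\le1-qp \tag{16}$$

satisfies

$$p(\alpha-s)\le\frac1g\left(s_i^++\frac{1-p}\gamma\cdot\frac{\sigma_B^-}\nu\right). \tag{17}$$

If the worst survivor is $w=b$, then $\hat\mu_b\le\hat\mu_i$. By (7), $\alpha-s\le s_i^+/g$, which implies (17).

Suppose that $w\ne b$. Set $\eta_j=\min\{y_j/\alpha_0^2,1\}$ on $B$, set $\eta_{b'}=1$, and set $\eta_j=0$ elsewhere. Then reset one unit weight to zero: that of $w$ if $w\in B\cup\{b'\}$, and that of $b'$ otherwise. Now $\sum_j\eta_j=n$ and $\tau_j\ge\eta_j\alpha_0^2$. Define

$$\pi=p\,\delta_b+(1-p)\eta/n,$$

where $\delta_b$ is the point mass at $b$. Since $\eta_j^{2/3}\ge\eta_j$ and the two parts have disjoint supports, $\|\pi\|\ge p+(1-p)\nu$. The left side of (3) is at most

$$\frac{1+p^2}{\alpha^2}+\frac{(1-p)^2}{n\alpha_0^2}.$$

We have $(1+\nu)^2=\alpha_0^{-2}+(n\alpha_0^2)^{-1}$ and $1+\nu\ge1/\alpha_0$. So the right side of (3) is at least

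$$\{(1-p)(1+\nu)+2p\}^2\ge\left(\frac{1-p}{\alpha_0}+2p\right)^2+\frac{(1-p)^2}{n\alpha_0^2}.$$

Thus (16) makes $\pi$ admissible. Because $w$ is not discarded, $\sum_j\pi_j(\hat\mu_j-\hat\mu_w)<0$. Drop the nonnegative terms of survivors other than $b$, and use $\hat\mu_w\le\hat\mu_i$. This gives

$$p(\hat\mu_b-\hat\mu_i)+\sum_{j\text{ discarded}}\pi_j(\hat\mu_j-\hat\mu_i)<0. \tag{18}$$

Each discarded $j$ with $\pi_j>0$ lies in $B$, so $\mu_j\ge\mu_i$. By (7),

$$p\left(g-\frac{s_b^-}\alpha\right)\le\frac{s_i^+}\alpha+\frac{1-p}{n\alpha_0}\sum_{j\in B}\sqrt{\eta_j}\,s_j^-.$$

The last sum is at most $\nu\sigma_B^-$, which proves (17). It remains to choose $p$.

*The case $\kappa=\sqrt2$.* Let $J=1+(\sqrt2-1)\gamma\le\sqrt2$ and $p=(1-\gamma)/J$. The bound $\sqrt{1+p^2}\le1+(\sqrt2-1)p$ gives $\gamma\sqrt{1+p^2}\le1-p$, and hence (16). Also $J(1-p)/\gamma=\sqrt2$. Multiplying (17) by $\alpha J$ gives (15).

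*The case $\kappa=\sqrt{q^2+1/4}\le1$.* Let $p=(1-\gamma)/\kappa$, so that $p\le q/\kappa<1$. We have $\gamma p\le1/(4\kappa)$ and $\kappa-q=1/(4(\kappa+q))\ge1/(8\kappa)$. Therefore

$$\gamma\sqrt{1+p^2}\le\gamma+\frac{\gamma p^2}2\le1-\kappa p+\frac p{8\kappa}\le1-qp.$$

Also $1-p\le\gamma$. Multiplying (17) by $\kappa\alpha$ gives (15). □

We use the lemma in the following form. For $0<\beta\le1$ and $\Lambda=1+1/\beta$,

$$\alpha^2-\alpha_0^2\le\beta s^2+\Lambda(\alpha-\alpha_0)(\alpha-s)\le\beta s^2+\Lambda\kappa\alpha t_i. \tag{19}$$

To check the first inequality, put $\delta=\alpha-\alpha_0$ and write $\alpha^2-\alpha_0^2=\delta^2+2\delta s+2\delta(\alpha_0-s)$. Then use $2\delta s\le\beta s^2+\delta^2/\beta$, together with $\Lambda\ge2$ and $s\le\alpha_0$.

## B Cost of a Level

We prove Lemma 5. For every integer $j\ge0$,

$$\sum_{r\le j}\omega_{r+2}=j+\sum_{r\le j}\frac1{r+1}\le\Omega(j):=j+\tfrac23\sqrt j.$$

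This is checked directly for $j\le6$. For $j\ge7$ it follows by induction from $1/(j+1)\le1/(3\sqrt j)\le\frac23(\sqrt j-\sqrt{j-1})$. The function $\Omega$ is concave, so Jensen's inequality gives, for $0<\zeta\le\max_Ay_j$,

$$\sum_r\omega_{r+2}\min\{y_{A,r},\zeta\}\le\int_0^\zeta\Omega(j_A(u))\,du\le\zeta\,\Omega(n_A(\zeta)). \tag{20}$$

For $n=\nu^2\ge1$, put $\xi=h(n)\Omega(n)$. Direct algebra gives

$$1-\xi=\frac{4\nu^2-2}{3\nu(1+\nu)^2}>0. \tag{21}$$

If $A$ has no threshold, then (13), (20) and (21) give $X_A<1$. Otherwise take $B=A$ in Lemma 11. By (20),

$$X_A\le\xi+\sum_r\omega_{r+2}(y_{A,r}-\alpha_0^2)_+. \tag{22}$$

### B.1 Effective size at most seven

While $r$ arms of $A$ survive, so do $b$ and $b'$. Proposition 2 therefore gives $y_{A,r}\le1/c_{r+2}$.

If $n\le3$, then $\alpha_0^2\ge h(3)>0.178>1/c_3$. The sum in (22) vanishes, and $X_A<1$.

If $3\le n\le7$, the sum in (22) is at most $\sum_{j\ge3}\omega_j(1/c_j-h(7))_+$. Only $j=3,4,5,6$ contribute, and the total is below

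$$0.129+0.065+0.032+0.012<0.24.$$

By (21), $\xi\le0.76$ is equivalent to $9\nu^3-32\nu^2+9\nu+25\le0$. This polynomial is convex on $[\sqrt3,\sqrt7]$ and is below $-8$ at both endpoints. Again $X_A<1$.

### B.2 Effective size at least seven

Here $\xi\ge3/4$. Indeed, this is equivalent to $3\nu^3-10\nu^2+3\nu+8\ge0$, and that polynomial is positive at $\sqrt7$ and increasing afterwards. Choose

$$\beta=n\alpha_0^2=\frac{\nu^2+1}{(1+\nu)^2},\qquad\Lambda=2+\frac{2\nu}{\nu^2+1},\qquad C^2=\frac32+\frac{\Omega(n)}n=\frac52+\frac2{3\nu}.$$

Call an arm *late* if $y_i>\alpha_0^2$. There are at most $n$ late arms. Their weights in (22) are each at most $3/2$ and sum to at most $\Omega(n)$. The weighted Euclidean norm of their values $t_i$ is therefore at most

$$\frac{\sqrt{3/2}\,\sigma_A^++\sqrt{\Omega(n)/n}\,\sigma_A^-}{g}\le\frac{C\sigma_A}g.$$

Insert (19) into (22), use $\beta\Omega(n)=\xi n$, and apply Cauchy–Schwarz:

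$$X_A\le\xi(1+ns^2)+\Lambda\kappa C\,\frac{\sigma_A}g\sqrt{X_A}. \tag{23}$$

Take $\kappa^2=q^2+1/4$ for $n\le64$, and $\kappa^2=2$ otherwise. We claim that

$$\Lambda^2\kappa^2C^2\le4\nu-2/\nu\le4\xi(1-\xi)(1+\nu)^2. \tag{24}$$

The second inequality follows from (21) and $\xi\ge3/4$. For the first, note that $\Lambda$ and $C$ decrease with $n$, while $q>0$ and $4\nu-2/\nu$ increase. Evaluating each at the appropriate endpoint gives Table 2. The table also confirms that $\kappa\le1$ for $n\le64$.

*Table 2: Outward-rounded bounds proving (24).*

| Range of $n$ | $\Lambda\le$ | $\kappa^2\le$ | $C^2\le$ | $\Lambda^2\kappa^2C^2\le$ | $4\nu-2/\nu\ge$ |
|---|---|---|---|---|---|
| $[7,9]$ | 2.67 | 0.48 | 2.76 | 9.5 | 9.8 |
| $[9,16]$ | 2.60 | 0.60 | 2.73 | 11.1 | 11.3 |
| $[16,64]$ | 2.48 | 0.86 | 2.67 | 14.2 | 15.5 |
| $(64,\infty)$ | 2.25 | 2 | 2.59 | 26.3 | 31.7 |

By (24) and the AM–GM inequality, the last term of (23) is at most

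$$(1-\xi)X_A+\xi(1+\nu)^2\sigma_A^2/g^2.$$

Hence $X_A\le1+ns^2+(1+\nu)^2\sigma_A^2/g^2$. Finally, $n\le|A|$, and (14) gives $(1+\nu)^2/g^2\le1/G$. This proves (8). □

## C The Finite-$K$ Estimate

We show that $L=V(\zeta^\circ)<\Phi(K,m)+50$. Sort all the $y_i$ in decreasing order. Then $L=\sum_r\omega_ry_{(r)}$, where $y_{(1)}=y_{(2)}=\zeta^\circ\le1/4$ and $y_{(r)}\le1/c_r\le1/r$ for $r\ge3$. Therefore

$$L\le\frac32+\sum_{i\ne b,b'}y_i. \tag{25}$$

Let $B_\ell$ contain the arms other than $b,b'$ with gap at most $g_\ell$, and put $B_0=\varnothing$. Let $\ell_0$ be the largest index for which $B_\ell$ is empty or has no threshold. By (13) and $nh(n)<1$, the arms of $B_{\ell_0}$ contribute less than $1$ to (25).

For $\ell>\ell_0$, let $\zeta_\ell$ be the threshold of $B_\ell$ and put $N_\ell=n_{B_\ell}(\zeta_\ell)\in[1,K]$. Set $N_{\ell_0}=0$. Since $n_{B_{\ell+1}}\ge n_{B_\ell}$ and $h$ is decreasing, the thresholds are nonincreasing and the $N_\ell$ are nondecreasing. It follows that

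$$\sum_{i\in B_\ell\setminus B_{\ell-1}}\min\{y_i/\zeta_\ell,1\}\le D_\ell:=N_\ell-N_{\ell-1}. \tag{26}$$

**Cost up to the thresholds.** Since $\zeta_\ell\le1/(N_\ell+1)$, this cost is at most $\sum_{\ell>\ell_0}(1-N_{\ell-1}/N_\ell)$. The first term equals one. The ratios in the other terms have product at least $1/K$. Padding them with ones to obtain $m$ ratios and applying AM–GM bounds the total by $1+\Phi(K,m)$.

**Cost beyond the thresholds.** Let $i\in B_\ell\setminus B_{\ell-1}$ have $y_i=\alpha^2>\zeta_\ell=\alpha_0^2$. By (26), there are at most $D_\ell$ such arms. Apply Lemma 11 to $B_\ell$ with $\kappa=\sqrt2$.

Quietness and (14) give $t_i\le\sqrt{2G}/g_\ell\le\sqrt2\,\alpha_0$. Then (15) gives $(\alpha-\alpha_0)^2\le2\alpha\alpha_0$, so $\alpha\le(2+\sqrt3)\alpha_0$. Since $2\sqrt2(2+\sqrt3)<10.6$, inequality (19) with $\beta=1$ and (14) yield

$$y_i-\zeta_\ell\le\frac G{d_i^2}+\frac{10.6}{N_\ell+1}\left(\frac{s_i^+}{\sqrt G}+\frac1{\sqrt{N_\ell}}\right).$$

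Sum over all these arms. By Lemma 3, the first terms contribute at most $1$. Comparison with integrals gives

$$\sum_\ell\frac{D_\ell}{(N_\ell+1)^2}\le1,\qquad\sum_\ell\frac{D_\ell}{(N_\ell+1)\sqrt{N_\ell}}\le\int_0^\infty\frac{dt}{(t+1)\sqrt t}<3.15.$$

By Cauchy–Schwarz and quietness, the remaining terms contribute at most $10.6\,(1+3.15)<44$. Altogether,

$$L<\tfrac32+1+(1+\Phi(K,m))+1+44<\Phi(K,m)+50.\qquad\square$$

## D Near Ties

We prove Proposition 6. Group the gaps greedily, starting from the smallest, into at most $m$ disjoint bands $[g_\ell,(1+\varepsilon)g_\ell]$. Repeat the argument of Section 5 with bands in place of levels and with

$$G=\frac{2\Gamma^\star_{\rm so}(\mu)}{(1+\varepsilon)^2},\qquad L=\frac m{1-5\varepsilon}.$$

Rounding every gap down to its $g_\ell$ divides (1) by at most $(1+\varepsilon)^2$. Lemma 3 therefore holds with this $G$ for both the true and the rounded gaps. This preserves (5) and (14). The bounds on $\zeta^\circ$ use only lower bounds on gaps, so (9) and (10) remain valid.

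The only change occurs after (18), where a discarded arm in the same band now satisfies $\mu_j\ge\mu_i-\varepsilon g$. This adds $(1-p)\alpha\varepsilon$ to the right side of (17), and hence $\varepsilon\alpha_0$ to $t_i$. By Table 2, it adds at most $\Lambda\kappa\varepsilon X_A\le3.2\,\varepsilon X_A$ to the right side of (23).

Since $\xi\ge3/4$ there, (8) holds with $(1-5\varepsilon)X_A$ on the left. The cases of Appendix B that give $X_A<1$ are unaffected. A quiet error would therefore imply $(1-5\varepsilon)L<m$, which is false. The concentration bound for quiet runs gives the exponent $f(L)G/2$. □
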